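# Empirical Risk Minimization Learns a Monotone Single Index at Rate $n^{-4/9}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization in the monotone single-index model, where a linear score and a nondecreasing link are fitted together. The estimator selects the score with the smallest training loss after isotonic calibration. Its direction is known to converge at least as fast as $n^{-1/3}$. Whether it attains the parametric rate $n^{-1/2}$ is a long-standing question, both for least squares and for the binary-response maximum likelihood estimator of Cosslett (1983). We show that it does not, and that its exact rate is $n^{-4/9}$. The upper and lower bounds match without logarithmic factors. They hold in every fixed dimension, for covariate densities bounded above and below on a convex body, with either binary responses or independent sub-Gaussian errors. The rate is set by the amount of noise that isotonic regression fits, which we show to be a rough function of the direction.

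## 1 Introduction

We study estimation of a unit vector $\theta_0\in\mathbb R^d$ from $n$ independent observations satisfying
$$\mathbb E[Y\mid X]=\psi_0(\theta_0^\top X),$$
where the link $\psi_0$ is nondecreasing and unknown. This model contains linear and logistic regression. It is the model learned by the Isotron (Kalai and Sastry, 2009), and it includes the binary choice model of econometrics and linear regression with current status data.

The most direct estimator minimizes the training loss over both unknowns. For each direction $\theta$, isotonic regression on the score $\theta^\top X$ gives the profile loss
$$L_n(\theta):=\min_{g\text{ nondecreasing}}\ \sum_{i=1}^n\ell\{Y_i,g(\theta^\top X_i)\},$$
and $\hat\theta$ minimizes $L_n$. There is no bandwidth or penalty. Squared loss gives the profile least squares estimator, and logarithmic loss gives the estimator of Cosslett (1983).

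The rate of $\hat\theta$ has remained unknown. The best upper bound we know of is $O_p(n^{-1/3})$ (Murphy et al., 1999; Balabdaoui, Durot and Jankowski, 2019), which is inherited from the error of the whole regression function. Closely related estimators, which insert the same isotonic fit into an estimating equation, converge at rate $n^{-1/2}$. Groeneboom and Hendrickx (2018) and Balabdaoui and Groeneboom (2021) record as open whether the minimizer itself does so.

**Contributions.** We answer this question and identify the rate.

First, we prove that $|\hat\theta-\theta_0|=O_p(n^{-4/9})$. The direction is therefore learned polynomially faster than the link.

Second, we prove that $|\hat\theta-\theta_0|\ge cn^{-4/9}$ with probability bounded away from zero. This holds for every distribution satisfying our assumptions and every choice among minimizers. Neither least squares nor maximum likelihood is $\sqrt n$-consistent, however smooth the link is.

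Third, we determine the fluctuations responsible for this rate. At distance $\rho$ from $\theta_0$, on the relevant scales, the profile loss has a drift of order $n\rho^2$ and a fluctuation of order $n^{1/3}\rho^{1/2}$. These balance at $\rho=n^{-4/9}$.

Section 2 gives the model and a representation of the profile loss. Section 3 separates drift from fluctuation, and Section 4 states the main results. Proofs are in the appendices.

### 1.1 Related work

**Least squares and maximum likelihood.** Cosslett (1983) proved consistency in the binary choice model. Murphy et al. (1999) obtained the cube-root upper bound in current status regression, and Balabdaoui, Durot and Jankowski (2019) obtained it for least squares. The latter allow more general errors than we do. Groeneboom and Hendrickx (2018), Balabdaoui, Groeneboom and Hendrickx (2019), and Balabdaoui and Groeneboom (2021) construct $\sqrt n$-consistent alternatives under smoothness conditions.

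**Learning single-index models.** The Isotron and its variants alternate isotonic regression with perceptron-type updates (Kalai and Sastry, 2009; Kakade et al., 2011; Hu et al., 2024). Their guarantees concern prediction. Dai et al. (2021) obtain a cube-root bound for the coefficients of a sparse variant. These algorithms do not minimize $L_n$.

**Cube-root asymptotics.** Kim and Pollard (1990) explain the rate of the maximum score estimator (Manski, 1975) by balancing a quadratic drift against Brownian noise. Our criterion is an integral of maximum score criteria, and integration reduces the noise. Related averaging effects appear in the global error of isotonic estimators (Durot, 2007) and in pooled cube-root estimators (Banerjee et al., 2019).

**Probabilistic tools.** Our upper bound compares the diagonals of a discrete cube with its edges, an idea of Enflo (1969), through a one-sided moment inequality of the kind proved by Talagrand (1993). Our lower bound combines the inequality of Harris (1960) with the classical decomposition of a random walk at its maximum.

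## 2 Monotone Single-Index Setup

### 2.1 Data structure and notation

We observe i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, with $d\ge2$ fixed. Write $T:=\theta_0^\top X$ and $\varepsilon:=Y-\psi_0(T)$. Let $F$ be the distribution function of $T$ and $[t_-,t_+]$ its support, and put $z_\pm:=\psi_0(t_\pm)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Assumption 1 (Design and link).**

1. $X$ is supported on a compact convex set with nonempty interior. It has a density that is bounded above and away from zero on this set.
2. $\psi_0$ is nondecreasing and Lipschitz on $[t_-,t_+]$. On some nondegenerate subinterval, its difference quotients are bounded away from zero.

**Assumption 2 (Response and loss).** One of the following holds.

- **(A)** The error $\varepsilon$ is independent of $X$, centered and sub-Gaussian, with positive variance. The loss is $\ell(y,v)=(y-v)^2/2$.
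- **(B)** $Y\in\{0,1\}$ and $0<z_-<z_+<1$. The loss is either $(y-v)^2/2$ or $-y\log v-(1-y)\log(1-v)$, with $v\in[0,1]$ in the latter case.

Let $\Theta$ be a subset of the unit sphere containing a neighborhood of $\theta_0$ in the sphere. Throughout, $\hat\theta\in\Theta$ is any estimator satisfying
$$L_n(\hat\theta)\le\min_{\theta\in\Theta}L_n(\theta)+o_p(n^{1/9}).\tag{1}$$
Exact minimizers exist because $L_n$ takes finitely many values.

### 2.2 Review of isotonic regression and threshold rules

Both losses satisfy $\partial_v\ell(y,v)=(v-y)w(v)$. Here $w=1$ on $\mathbb R$ for squared loss, and $w(v)=1/\{v(1-v)\}$ on $(0,1)$ for logarithmic loss. This gives the mixture representation (Schervish, 1989)
$$\ell(y,z_-)-\ell(y,v)=\int(y-z)\big[1\{v>z\}-1\{z_->z\}\big]w(z)\,dz .$$
For each level $z$, define the maximum score criterion
$$M_z(\theta):=\max_{t\in\mathbb R}\sum_{i=1}^n(Y_i-z)1\{\theta^\top X_i>t\}.$$
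Adding the optimality inequalities at two levels shows that the maximizing sets shrink as $z$ increases. They are therefore the level sets of one nondecreasing function, the isotonic fit (Barlow et al., 1972). Hence
$$\sum_i\ell(Y_i,z_-)-L_n(\theta)=\int\Big[M_z(\theta)-1\{z<z_-\}\sum_i(Y_i-z)\Big]w(z)\,dz.\tag{2}$$
Only levels in the range of $\psi_0$ matter. Define
$$\Phi(\theta):=\int_{z_-}^{z_+}M_z(\theta)w(z)\,dz .$$

We say that a bound holds *with overwhelming probability* (w.o.p.) if, for each $A>0$ and all large $n$, it holds with probability at least $1-n^{-A}$. Its constants may depend on $A$.

**Proposition 1 (Reduction to threshold rules).** *Under Assumptions 1 and 2, w.o.p., for all unit vectors $\theta,\theta'$ with $|\theta-\theta'|\le1/n$,*
$$\Big|L_n(\theta)+\Phi(\theta)-\sum_i\ell(Y_i,z_-)\Big|\le C\log^2n,\qquad|\Phi(\theta)-\Phi(\theta')|\le C\log^2n.$$

## 3 An Aligned Comparison Sample

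Changing $\theta$ has two effects on the training loss. It makes the model misspecified, and it changes the order in which isotonic regression sees the noise. We construct a sample that has only the second effect.

### 3.1 Quantile alignment

Isotonic regression is unaffected by strictly increasing transformations of the score. Let $F_\theta$ be the distribution function of $\theta^\top X$, and set
$$S^\theta:=F^{-1}\{F_\theta(\theta^\top X)\}.$$
This score has law $F$ for every $\theta$. For each $\theta$, almost surely,
$$M_z(\theta)=\max_{s\in[t_-,t_+]}W_z^\theta(s),\qquad W^\theta_z(s):=\sum_i(Y_i-z)1\{S_i^\theta>s\}.$$

We next define a mark $\xi$, a location $U^\theta$, and a response map $y$.

- In model (A), let $\xi=\varepsilon$, $U^\theta=S^\theta$, and $y(u,\xi)=\psi_0(u)+\xi$.
- In model (B), let $\xi=Y$, $U^\theta=F_{\theta_0,Y}^{-1}\{F_{\theta,Y}(\theta^\top X)\}$, and $y(u,\xi)=\xi$. Here $F_{\theta,Y}$ is the distribution function of $\theta^\top X$ given $Y$.

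In both models, $U^{\theta_0}=T$, $Y=y(T,\xi)$, and $(U^\theta,\xi)$ has the law of $(T,\xi)$. Moreover,
$$|S^\theta-T|\vee|U^\theta-T|\le C_0|\theta-\theta_0|,\qquad|F(U^\theta)-F(U^{\theta'})|\le C_0|\theta-\theta'|.\tag{3}$$
The first bound holds because $X$ is bounded, and a uniform bound on the difference of two variables also bounds the differences of their quantiles. The second holds because the densities of $\theta^\top X$ are uniformly bounded. In model (B), these arguments apply given $Y$, since the conditional and unconditional densities of $X$ are within constant factors of each other.

### 3.2 Separating drift from fluctuation

For a vector of locations $u=(u_1,\dots,u_n)$, define
$$\widetilde W_z(s;u):=\sum_i\{y(u_i,\xi_i)-z\}1\{u_i>s\},\qquad\widetilde M_z(u):=\max_s\widetilde W_z(s;u),$$
$$\Gamma(u):=\int_{z_-}^{z_+}\widetilde M_z(u)w(z)\,dz,\qquad G(\theta):=\Gamma(U_1^\theta,\dots,U_n^\theta).$$
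Then $G(\theta_0)=\Phi(\theta_0)$, and the law of $G(\theta)$ does not depend on $\theta$. The increments of $G$ therefore have mean exactly zero.

**Proposition 2 (Quadratic drift).** *Under Assumptions 1 and 2, for each unit vector $\theta$, with $\rho=|\theta-\theta_0|$, w.o.p.,*
$$-C(n\rho^2+\log n)\le\Phi(\theta)-G(\theta)\le-cn\rho^2+C\log n .$$
*The constants and the probability bound are uniform in $\theta$.*

## 4 Theory for the Empirical Risk Minimizer

### 4.1 The exact rate

**Theorem 1 (Rate of the estimated direction).** *Suppose Assumptions 1 and 2 hold and $\hat\theta$ satisfies (1). Then*
$$|\hat\theta-\theta_0|=O_p(n^{-4/9}).$$
*Moreover, there is $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(|\hat\theta-\theta_0|\ge cn^{-4/9}\big)\ge c .$$
*In particular, $\sqrt n(\hat\theta-\theta_0)$ is not tight along any subsequence.*

The theorem also determines how useful the learned score would be if its link were refitted with unlimited data. Define
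$$\mathcal R(\theta):=\inf_{g\text{ nondecreasing}}\mathbb E\big[\{\psi_0(T)-g(\theta^\top X)\}^2\big].$$

**Corollary 1 (Excess risk after oracle calibration).** *Under the conditions of Theorem 1, $\mathcal R(\hat\theta)=O_p(n^{-8/9})$, and $\liminf_n\mathbb P\{\mathcal R(\hat\theta)\ge cn^{-8/9}\}\ge c$ for some $c>0$.*

The lower bounds are properties of the estimator, not of the model. For example, if $X$ is uniform on a centered ball, then $\mathbb E[YX]$ is a positive multiple of $\theta_0$. The direction of $\sum_iY_iX_i$ then has error $O_p(n^{-1/2})$, as in Brillinger (1983).

### 4.2 Fluctuations of the profile loss

The exponent has an informal explanation. A rotation by $\rho$ moves about $n\rho$ observations across a threshold, so $M_z$ fluctuates by $\sqrt{n\rho}$. Levels more than $n^{-1/3}$ apart involve nearly disjoint observations. Integrating over levels should thus reduce the fluctuation to $n^{-1/6}\sqrt{n\rho}=n^{1/3}\rho^{1/2}$. The next two results establish this order.

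**Theorem 2 (Upper bound on increments).** *Suppose Assumptions 1 and 2 hold, and fix $p\ge2$. Let $\theta,\theta'$ be unit vectors within distance $\rho\le2$ of $\theta_0$, with $|\theta-\theta'|\le\delta$. Then*
$$\|G(\theta)-G(\theta')\|_p\le C_p\big\{n^{1/3}\rho^{1/6}\delta^{1/3}+(n\rho\delta)^{1/2}+\log n\big\}.\tag{4}$$
*Also, for each $z\in[z_-,z_+]$,*
$$\|\widetilde M_z(U^\theta)-M_z(\theta_0)\|_2\le C(\sqrt{n\rho}+\log n).\tag{5}$$

The proof compares moving all observations at once with moving one at a time. A single move has a sizable effect only when it crosses a jump of the isotonic fit.

**Theorem 3 (Lower bound on increments).** *Suppose Assumptions 1 and 2 hold. There is $c>0$ such that, for all large $n$ and all unit vectors $\theta$ with $\rho=|\theta-\theta_0|\in[n^{-1/2},n^{-2/5}]$,*
$$\|\Phi(\theta)-\Phi(\theta_0)\|_2\ge cn^{1/3}\rho^{1/2}.$$

At $\rho=n^{-1/2}$, this fluctuation is of order $n^{1/12}$, whereas $n\rho^2=1$. The usual quadratic expansion of a profile likelihood therefore fails.

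## 5 Conclusion

Selecting a linear score by its training loss after isotonic calibration estimates the direction at the exact rate $n^{-4/9}$. The loss of accuracy comes from selection: the minimizer favors directions along which the isotonic fit happens to absorb more noise.

**Beyond the rate.** Our lower bound holds with probability bounded away from zero, and we do not identify a limit distribution. We expect one of the Kim–Pollard type, given by the maximizer of a Gaussian process minus a quadratic form. Unbounded designs, general heteroscedastic errors, and growing dimension are not covered.

## Appendix A. Proofs of Propositions 1 and 2

**Proof convention.** We take $n$ large. Positive constants $c,C$ may change between occurrences. They depend on the distribution, the loss, and any indicated subscripts, but not on $n$ or $\theta$. Bounds holding w.o.p. can be combined over polynomially many directions. They also yield $L^p$ bounds, up to an additive constant, because the variables concerned have moments polynomial in $n$.

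Translating $X$ does not change $L_n$. We may therefore assume that the support of $X$ contains the ball of radius $4r$ about the origin, and that $\psi_0$ has slope at least $c$ on $[-4r,4r]$. The density of $T$ is then bounded below on a neighborhood of $[-3r,3r]$. Put
$$I_0:=[-2r,2r],\qquad\mathcal Z_0:=\psi_0([-r,r]),$$
and let $t_z$ denote a solution of $\psi_0(t_z)=z$.

We use two standard bounds. First, for a class of events of fixed VC dimension, w.o.p., the number $N_A$ of observations in $A$ satisfies
$$|N_A-n\mathbb P(A)|\le C\big\{\sqrt{n\mathbb P(A)\log n}+\log n\big\}\tag{6}$$
for every $A$ in the class (Boucheron et al., 2005, Section 5). Second, halfspaces cut out at most $n^C$ subsets of the sample. Conditioning on the covariates and taking a union bound gives, w.o.p.,
$$\Big|\sum_{i\in A}\varepsilon_i\Big|\le\beta\sqrt{|A|},\qquad\beta:=C\sqrt{\log n},\tag{7}$$
for all these subsets and all singletons.

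**Proof of Proposition 1.** For $z=z_++x$ with $x>0$, (7) gives
$$0\le M_z(\theta)\le\max_{k\in\{0,\dots,n\}}(\beta\sqrt k-kx)\le\min(\beta\sqrt n,\beta^2/x)\,1\{x<\beta\}.$$
The right side has integral $O(\log^2n)$. For logarithmic loss and $z\ge(1+z_+)/2$, the same inequality shows that a maximizing set has at most $C\log n$ members. Thus $M_z\le C(1-z)\log n$, which cancels the pole of $w$. Levels below $z_-$ are handled by taking complements. The first claim now follows from (2).

If $|\theta-\theta'|\le1/n$, the rules $1\{\theta^\top X>t\}$ and $1\{\theta'^\top X>t\}$ differ only within a slab of probability $O(1/n)$. By (6), each such slab contains $O(\log n)$ observations. By (7), each observation contributes $O(\sqrt{\log n})$. ∎

**Proof of Proposition 2.** Define
$$\kappa(s):=\mathbb E\big[\psi_0(T)(1\{T>s\}-1\{S^\theta>s\})\big].$$
Since $S^\theta$ and $T$ have the same law, we may subtract $\psi_0(s)$ from $\psi_0(T)$. This gives
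$$\kappa(s)=\mathbb E\big[|\psi_0(T)-\psi_0(s)|\,|1\{T>s\}-1\{S^\theta>s\}|\big].$$
By (3), the indicators differ only if $|T-s|\le C_0\rho$. Hence $0\le\kappa\le C\rho^2$.

For a lower bound, let $s\in I_0$ and let $H$ be any set whose indicator is a nondecreasing function of $\theta^\top x$. If $\theta_0^\top x>0>\theta^\top x$, then $H$ cannot both contain $s\theta_0+x$ and exclude $s\theta_0-x$. Therefore
$$\mathbb E\big[|\psi_0(T)-\psi_0(s)|\,|1\{T>s\}-1_H(X)|\big]\ge c\int_{|x|\le r}\theta_0^\top x\;1\{\theta_0^\top x>0>\theta^\top x\}\,dx\ge c\rho^2.\tag{8}$$
For the last step, polar coordinates show that the integral is proportional to $1-\theta^\top\theta_0=\rho^2/2$. In particular, $\kappa\ge c\rho^2$ on $I_0$.

We claim that w.o.p., uniformly in $s$ and $z\in[z_-,z_+]$,
$$|W_z^\theta(s)-\widetilde W_z(s;U^\theta)+n\kappa(s)|\le C(\rho\sqrt{n\log n}+\log n).\tag{9}$$

In model (A), $W-\widetilde W=\sum_i\eta_i1\{S_i^\theta>s\}$, where $\eta=\psi_0(T)-\psi_0(S^\theta)$. This sum has mean $-n\kappa(s)$, and $|\eta|\le C\rho$. Apply (6) to the events $\{\pm\eta>v,\ S^\theta>s\}$ and integrate over $v\in[0,C\rho]$.

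In model (B), the events $\{S^\theta>s\}$ and $\{U^\theta>s\}$ are nested within each class. Since $(U^\theta,Y)$ has the law of $(T,Y)$,
$$\mathbb P(Y=1,U^\theta>s)-\mathbb P(Y=1,S^\theta>s)=\kappa(s),$$
and the corresponding difference for $Y=0$ is $-\kappa(s)$. Thus $W-\widetilde W=-(1-z)N_1-zN_0$. Here $N_y$ counts observations with $Y=y$ and $X$ in a slab, an event of probability $\kappa(s)$. Again (6) gives (9).

Next, for each fixed $\gamma>0$, w.o.p.,
$$\widetilde W_z(s;U^\theta)\le\widetilde M_z(U^\theta)-c_\gamma n\qquad\text{whenever }|\psi_0(s)-z|\ge\gamma.\tag{10}$$
By equality in law, it suffices to check this at $\theta_0$. There, (6) and (7) show that $\widetilde W_z(s;T)$ is uniformly within $C\sqrt{n\log n}$ of $n\int_s^{t_+}(\psi_0-z)\,dF$. Replacing $s$ by $t_z$ increases this integral by the integral of $|\psi_0-z|$ between the two points. By the Lipschitz condition, that integrand is at least $\gamma/2$ on an interval of length $c\gamma$. Such intervals have probability bounded below, which proves (10).

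Taking maxima in (9) gives, uniformly in $z$,
$$|M_z(\theta)-\widetilde M_z(U^\theta)|\le C(n\rho^2+\log n),\tag{11}$$
and hence the lower bound of the proposition. Since $\kappa\ge0$, the difference $M_z-\widetilde M_z$ is at most the right side of (9). For $z\in\mathcal Z_0$, we can subtract a further $cn\rho^2$, using (8) when $s\in I_0$ and (10) when $s\notin I_0$. Integrate over $z$ and absorb $\rho\sqrt{n\log n}$ by Young's inequality. ∎

## Appendix B. Supporting Lemmas

**Lemma 1 (Three exchangeable steps).** *Suppose $(U,\xi)$ and $(U',\xi)$ have the same law, $|U-U'|\le\rho$, and $|F(U)-F(U')|\le\delta$. There are $V,V'$ such that each of $(U,V)$, $(V,V')$ and $(V',U')$ is exchangeable given $\xi$ and satisfies these bounds with $4\rho$ and $4\delta$.*

*Proof.* Let $\Lambda(u)=u/\rho+F(u)/\delta$, $J=\lfloor\Lambda(U)/2\rfloor$ and $J'=\lfloor\Lambda(U')/2\rfloor$. Then $|J-J'|\le1$. Work conditionally on $\xi$. Equality of the marginals gives
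$$\mathbb P(J=j,J'=j+1)=\mathbb P(J\le j<J')=\mathbb P(J'\le j<J)=\mathbb P(J=j+1,J'=j).$$
So $(J,J')$ is exchangeable, as for any stationary birth–death chain.

Draw $V$ and $V'$ independently from the law of $U$ conditioned on bins $J$ and $J'$, respectively. Given $J$, the variables $U,V$ are i.i.d., and likewise $U',V'$ given $J'$. The pair $(V,V')$ inherits exchangeability from $(J,J')$. Within each pair, $\Lambda$ differs by at most 4. ∎

**Lemma 2 (Moving one observation at a time).** *Let $(U_i,U_i',\xi_i)$ be independent, with $(U_i,U_i')$ exchangeable given $\xi_i$. Let $H$ be a function of locations and marks, and let $U^{(i)}$ be $U$ with $U_i$ replaced by $U_i'$. For $p\ge2$,*
$$\|H(U)-H(U')\|_p\le C_p\|D\|_p,\qquad D^2:=\sum_i\{H(U)-H(U^{(i)})\}_+^2 .$$

*Proof.* Swap $U_i$ and $U_i'$ according to independent uniform signs $\sigma_i$. This preserves the joint law. Conditionally on the data, $H$ becomes a function $f(\sigma)$, and the difference of interest becomes $f(\sigma)-f(-\sigma)$. Subtracting a constant, assume that $f$ has median zero. Let $\sigma^i$ be $\sigma$ with sign $i$ reversed, and put $D_i=\{f(\sigma)-f(\sigma^i)\}_+$ and $D^2=\sum_iD_i^2$.

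Let $h$ be $f_+^{p/2}$ or $f_-^{p/2}$. It vanishes with probability at least $1/2$. The Efron–Stein inequality, with each edge counted from the end where $f$ is larger, gives
$$\mathbb Eh^2\le2\operatorname{Var}h\le\sum_i\mathbb E\big[\{h(\sigma)-h(\sigma^i)\}^21\{D_i>0\}\big]\le\frac{p^2}4\mathbb E\big[(|f|+D)^{p-2}D^2\big].$$
Adding the two cases and using Hölder's inequality yields $\|f\|_p\le C_p\|D\|_p$. Apply the triangle inequality and average over the data. ∎

For a sample $(U_i,\xi_i)$ with the law of $(T_i,\xi_i)$, let $\tau_z$ be the largest maximizer of $\widetilde W_z(\cdot;U)$ in $\{t_-,U_1,\dots,U_n\}$. It is nondecreasing in $z$. Define the clipped isotonic fit and its error by
$$\hat g(u):=z_-+\int_{z_-}^{z_+}1\{u>\tau_z\}\,dz,\qquad\hat h:=\hat g-\psi_0 .$$

**Lemma 3 (Local isotonic error).** *There is a deterministic partition of $(t_-,t_+]$ into intervals $J_k$, with lengths $b_k$ and probabilities $p_k$, such that $c\le np_kb_k^2\le1$ and the density of $T$ is at most $Cp_k/b_k$ on $J_k$. For every $q\ge2$,*
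$$\Omega_k:=b_k+\sup_{J_k}|\hat h|\quad\text{satisfies}\quad\|\Omega_k\|_q\le C_qb_k .$$

*Proof.* By Brunn's theorem, the volumes of parallel sections of a convex body, raised to the power $1/(d-1)$, form a concave function $\phi$. The density $f_T$ of $T$ is within constant factors of $\phi^{d-1}$. Suppose $I\subset I'\subset[t_-,t_+]$ are intervals with $|I'|\le2|I|$. Concavity gives $\phi\ge\sup_{I'}\phi/8$ on the middle half of $I$, so
$$\sup_{I'}f_T\le C\,\mathbb P(T\in I)/|I|.\tag{12}$$

Starting from $(t_-,t_+]$, bisect every interval $I$ with $n\mathbb P(T\in I)|I|^2>1$. Applying (12) to each final interval and its parent proves the deterministic claims. If $J_k,J_l$ are adjacent and $b_k\le b_l$, then (12) gives $p_k\le Cp_l$, and hence $b_l\le Cb_k$. Adjacent intervals thus have comparable lengths.

Let $e_i=y(U_i,\xi_i)-\psi_0(U_i)$. Given the locations, these errors are independent, centered, and uniformly sub-Gaussian. Let $t=\sup J_{k+1}$, and let $N_k$ count the locations in $J_{k+1}$. When $N_k\ge1$, let $Z_k$ be the largest absolute average of the errors at the last $l$ locations up to $t$, over $l\ge N_k$.

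If $u\in J_k$ and $\tau_z<u$, optimality gives
$$\sum_{i:\ \tau_z<U_i\le t}\{\psi_0(U_i)+e_i-z\}\ge0,$$
so $z\le\psi_0(t)+Z_k$. It follows that $\hat h(u)\le Cb_k+Z_k$.

Doob's inequality on dyadic ranges of $l$ bounds the conditional $L^q$ norm of $Z_k$ by $C_qN_k^{-1/2}$. This is at most $C_qb_k$ unless $N_k<np_{k+1}/2$. That event has probability at most $\exp(-c/b_k^2)\le C_qb_k^q$, and $\hat h$ is bounded. On the last interval, use $\hat g\le z_+$ instead. The lower bound on $\hat h$ is symmetric. ∎

**Lemma 4 (Staying below a level).** *Let $e_1,\dots,e_N$ be independent, centered, and uniformly sub-Gaussian, with variances at least $c$. Suppose $0\le\mu\le RN^{-1/2}$. For large $N$ and all $x\ge\log N$,*
$$\mathbb P\Big\{\max_{0\le l\le N}\sum_{i\le l}(e_i-\mu)\le x\Big\}\le C_R\,xN^{-1/2}.$$

*Proof.* Take $\lambda=AN^{-1/2}$, with $A\ge1$ large enough that $\mathbb Ee^{\lambda(e_i-\mu)}\ge1+c\lambda^2$ for large $N$. We may assume $\lambda x\le1$. Let $V_l=\exp[\lambda\{\sum_{i\le l}(e_i-\mu)-x\}]$, and let $\nu$ be its exit time from $[e^{-1},1]$, capped at $N$. Before $\nu$, its conditional drift is at least $c\lambda^2$. Hence
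$$1-\lambda x+c\lambda^2\mathbb E\nu\le\mathbb EV_\nu\le\mathbb Ee^{\lambda\max_i|e_i|}-(1-e^{-1})\mathbb P(V_\nu<e^{-1}).$$
By Jensen's inequality, $\mathbb Ee^{\lambda\max_i|e_i|}\le(CN)^\lambda\le1+C\lambda x$. Thus $\lambda^2\mathbb E\nu+\mathbb P(V_\nu<e^{-1})\le C\lambda x$. The event in the lemma implies $\nu=N$ or $V_\nu<e^{-1}$, and $\mathbb P(\nu=N)\le\lambda^2\mathbb E\nu$. ∎

## Appendix C. Proof of Theorem 2

By (3), Lemma 1, and the triangle inequality, it suffices to treat i.i.d. pairs $(U_i,U_i')$ that are exchangeable given $\xi_i$. Each location, together with its mark, has the law of $(T,\xi)$, and
$$|U_i-U_i'|\le C\rho,\qquad|F(U_i)-F(U_i')|\le C\delta .$$
We bound $D$ in Lemma 2 for $H=\Gamma$.

Put $\omega_i=(1+|\xi_i|)^2$. The thresholds $\tau_z$ remain feasible after $U_i$ is moved. Moreover,
$$\int_{z_-}^{z_+}|1\{U_i>\tau_z\}-1\{U_i'>\tau_z\}|\,dz=|\hat g(U_i)-\hat g(U_i')|.$$
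Since $\psi_0$ and $y(\cdot,\xi)$ are Lipschitz,
$$D^2\le C\sum_i\omega_i(U_i-U_i')^2+C\sum_i\omega_i\{\hat h(U_i)-\hat h(U_i')\}^2.\tag{13}$$

Let $\mathcal N(\pi)$ be the supremum of $\sum_i\omega_i(1\{U_i\in I\}+1\{U_i'\in I\})$ over intervals $I$ of probability at most $\pi$. Then
$$\|\mathcal N(\pi)\|_q\le C_q(n\pi+\log^2n).\tag{14}$$
To see this, divide the support into at most $n$ intervals of probability $\pi\vee n^{-1}$, the last possibly smaller. Every $I$ is covered by three of them. Now truncate $\omega_i$ at $C\log n$, which changes nothing w.o.p., and apply Bernstein's inequality to each interval.

Say that pair $i$ *straddles* $s$ if $s$ lies in the closed interval between $U_i$ and $U_i'$. The pairs straddling any one point have total weight at most $\mathcal N(C\delta)$. Integrating over that point gives $\sum_i\omega_i|U_i-U_i'|\le C\mathcal N(C\delta)$. The first sum in (13) is therefore at most $C\rho\,\mathcal N(C\delta)$.

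For the second sum, consider the pairs that straddle a given point and have an endpoint in $J_k$. Their total weight is at most $\mathcal N(\pi_k)$, where
$$\pi_k:=C\min(\delta,\ \rho p_k/b_k).$$
There are two kinds of pairs.

- Suppose both endpoints lie in $J_k$. Bound one factor $|\hat h(U_i)-\hat h(U_i')|$ by $2\Omega_k$, and the other by the variation of $\hat h$ between the endpoints. Since $\hat g$ is monotone, the total variation of $\hat h$ on $J_k$ is at most $C\Omega_k$. These pairs contribute at most $C\mathcal N(\pi_k)\Omega_k^2$.
- Suppose the endpoints lie in different intervals $J_k$ and $J_l$. The squared difference is at most $2\Omega_k^2+2\Omega_l^2$, and the pair straddles a boundary point of each interval.

Consequently,
$$D^2\le C\rho\,\mathcal N(C\delta)+C\sum_k\mathcal N(\pi_k)\Omega_k^2 .$$
Minkowski's and the Cauchy–Schwarz inequalities, with (14) and Lemma 3, give
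$$\|D\|_p^2\le C_p\Big(n\rho\delta+\log^2n+\sum_kn\pi_kb_k^2\Big).$$
Since $np_kb_k^2\le1$ and $\min(x,y)\le x^{2/3}y^{1/3}$,
$$n\pi_kb_k^2\le C\min(n\delta b_k^2,\ \rho/b_k)\le C(n\delta)^{2/3}\rho^{1/3}b_k .$$
The lengths $b_k$ sum to $t_+-t_-$, which proves (4).

For (5), take $H=\widetilde M_z$, $\theta'=\theta_0$ and $\delta=\rho$. The second sum in (13) is replaced by the weight of the pairs straddling $\tau_z$. Thus $D^2\le C\mathcal N(C\rho)$, and (14) applies. ∎

## Appendix D. Proof of Theorem 3

Write $S_i=S_i^\theta$, $m=n\rho$, $b=n^{-1/3}$ and $N=\lceil n^{2/3}\rceil$. The range of $\rho$ ensures that
$$m\ge\sqrt n,\qquad mb=o(\sqrt m),\qquad n\rho^2=o(\sqrt m).$$
Let $\mathcal G$ be generated by $(T_i,Y_i)_{i\le n}$. In both models, $Y$ is independent of $X$ given $T$. Given $\mathcal G$, the $S_i$ are therefore independent, each with its conditional law given $T_i$. Since $\Phi(\theta_0)$ is $\mathcal G$-measurable, it suffices to bound a conditional variance from below.

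**Step 1: Monotonicity.** Choose $\gamma>0$ with $\mathbb P(\varepsilon>2\gamma\mid T)\ge\gamma$ almost surely. Define
$$M_z^\circ:=\max\{W_z^\theta(s):|\psi_0(s)-z|\le\gamma\},\qquad\Phi^\circ:=\int_{z_-}^{z_+}M_z^\circ\,w(z)\,dz .$$
By (9) and (10), w.o.p., $M_z^\circ=M_z(\theta)$ for all $z\in[z_-,z_+]$. Together with (5) and (11), this gives
$$\|\Phi^\circ-\Phi(\theta)\|_2\le C,\qquad\mathbb E|M_z^\circ-M_z(\theta_0)|\le C\sqrt m.\tag{15}$$

If $\varepsilon_i>2\gamma$, then every $M_z^\circ$ is nondecreasing in $S_i$ over its range $|S_i-T_i|\le C_0\rho$. Indeed, consider an allowed threshold $s$. Either $1\{S_i>s\}$ is constant over this range, or $|T_i-s|\le C_0\rho$, in which case its coefficient $Y_i-z$ is at least $\gamma/2$.

**Step 2: Independent local events.** Let $s_j$ range over the multiples of $4C_0\rho$ in $I_0$. Define disjoint bins and crossing probabilities by
$$B_j:=(s_j-2C_0\rho,\ s_j+2C_0\rho],\qquad q_{ij}:=\mathbb P(S_i>s_j\mid T_i).$$
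If $T_i\notin B_j$, then $1\{S_i>s_j\}=1\{T_i>s_j\}$. Let $\mathcal P_j=\{i:T_i\in B_j,\ \varepsilon_i>2\gamma\}$. We claim that w.o.p.
$$\sum_{i\in\mathcal P_j}q_{ij}(1-q_{ij})\ge cm\qquad\text{for all }j.\tag{16}$$

Write $\theta=\alpha_1\theta_0+\alpha_2v$, where $v\perp\theta_0$ is a unit vector and $\alpha_2\asymp\rho$. The event $\{S>s_j\}$ equals $\{\alpha_1T+\alpha_2v^\top X>s'\}$ for some $s'$ within $C\rho$ of $s_j$. With probability at least $c\rho$, we have $|\alpha_1T-s'|\le\alpha_2r/2$. Given such a value of $T$, each of $\{v^\top X>r/2\}$ and $\{v^\top X<-r/2\}$ has probability at least $c$, so $q_{ij}\in[c,1-c]$. The sum in (16) therefore has mean at least $cm$, and Chernoff's bound proves the claim.

For a constant $K\ge1$ chosen in Step 4, define
$$A_j:=\Big\{\sum_{i\in\mathcal P_j}(1\{S_i>s_j\}-q_{ij})\ge\frac{6K}\gamma\sqrt m\Big\}.$$
These events are independent given $\mathcal G$. When (16) holds, the Berry–Esseen theorem gives $\mathbb P(A_j\mid\mathcal G)\ge c_K>0$.

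Harris's inequality states that nondecreasing functions of independent real variables have nonnegative covariance. Apply it to $(S_i)_{i\in\mathcal P_j}$, after averaging over the other coordinates. By Step 1,
$$\operatorname{Cov}(M_z^\circ,1_{A_j}\mid\mathcal G)\ge0\qquad\text{for all }z\text{ and }j.\tag{17}$$

**Step 3: Few bins contain an optimal threshold.** Let $\tau_z$ and $\hat g$ be computed from the locations $T_i$. In Lemma 3, the intervals meeting $I_0$ have length at most $Cb$. For $z\in\mathcal Z_0$, the event $\tau_z<t_z-Rb$ implies $\hat g(t_z-Rb)\ge z$, and hence $\hat h(t_z-Rb)\ge cRb$. The other side is symmetric. We can thus fix $R$ such that
$$\mathbb P(|\tau_z-t_z|>Rb)\le1/8\qquad\text{for all }z\in\mathcal Z_0.\tag{18}$$

Let $\mathcal E$ be the event that every bin contains at most $Cm$ of the $T_i$ and has at least $N$ of them within distance $Cb$ on each side. This event depends only on the $T_i$ and holds w.o.p. On $\mathcal E$, let $\varepsilon^-_{j,l}$ and $\varepsilon^+_{j,l}$ be the errors at the $l$th locations to the left and right of $B_j$.

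Choose $\mu=C_Rb$ large enough for the following to hold. Whenever $B_j$ meets $[t_z-Rb,t_z+Rb]$, we have $|\psi_0(T_i)-z|\le\mu$ in $B_j$ and at the $N$ nearest locations on each side. Define
$$Q_j^\pm:=\max_{0\le k\le N}\sum_{l\le k}(\mp\varepsilon^\pm_{j,l}-\mu),$$
$$O_j:=\sqrt m+\max_{I\subset B_j}\Big|\sum_{T_i\in I}\varepsilon_i\Big|+\Big|\sum_{T_i\in B_j}\varepsilon_i(1\{T_i>s_j\}-q_{ij})\Big|,$$
where $I$ ranges over intervals.

Suppose $\mathcal E$ holds, $\tau_z\in B_j$, and $|\tau_z-t_z|\le Rb$. The sum of $|\psi_0(T_i)-z|$ over the bin is at most $Cm\mu=o(\sqrt m)$. So $W_z^{\theta_0}$ is within $O_j$ of its maximum at both ends of $B_j$. Moving the threshold outward from either end cannot gain more than this. Comparing also $\tau_z$ with $s_j$, we obtain
$$\max(Q_j^-,Q_j^+)\le O_j,\qquad M_z(\theta_0)-\mathbb E[W_z^\theta(s_j)\mid\mathcal G]\le O_j.\tag{19}$$

Let $E_j=\mathcal E\cap\{\max(Q_j^-,Q_j^+)\le O_j\}$, which does not depend on $z$. Given the $T_i$ and on $\mathcal E$, the variables $Q_j^-,Q_j^+,O_j$ are independent. Doob's inequality bounds the conditional third moment of $O_j$ by $Cm^{3/2}$. Given also $O_j$, Lemma 4 bounds the probability of $E_j$ by $C_Rb^2O_j^2$. Hence
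$$\mathbb P(E_j)\le C_Rmb^2,\qquad\mathbb P(E_j,\ O_j>K\sqrt m)\le C_Rmb^2/K.\tag{20}$$
There are at most $C/\rho$ bins, so
$$\sum_j\mathbb P(E_j)\le C_Rn^{1/3}.\tag{21}$$

**Step 4: Good levels.** Call $z\in\mathcal Z_0$ *good* if $\mathcal E$ and (16) hold, $|\tau_z-t_z|\le Rb$, and, for the bin $B_j$ containing $\tau_z$,
$$O_j\le K\sqrt m,\qquad\mathbb E[M_z^\circ\mid\mathcal G]-M_z(\theta_0)\le K\sqrt m .$$
Goodness is $\mathcal G$-measurable.

At most $C_Rb/\rho$ bins meet $[t_z-Rb,t_z+Rb]$, and $mb^3/\rho=1$. By (15) and (18)–(20), a level therefore fails to be good with probability at most $1/8+C_R/K+o(1)$. Fix $K$ so that this is at most $1/2$.

Let $z$ be good, with $\tau_z\in B_j$. Then $s_j$ is an allowed threshold, so $M_z^\circ\ge W_z^\theta(s_j)$. Conditioning on $A_j$ affects only the indices in $\mathcal P_j$. By Harris's inequality, it does not decrease any of their probabilities of exceeding $s_j$. By definition of $A_j$, it increases the sum of these probabilities by at least $6K\sqrt m/\gamma$. Each of these indices has $Y_i-z\ge\gamma/2$. Using (19) and goodness,
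$$\mathbb E[M_z^\circ\mid\mathcal G,A_j]\ge\mathbb E[W_z^\theta(s_j)\mid\mathcal G]+3K\sqrt m\ge\mathbb E[M_z^\circ\mid\mathcal G]+K\sqrt m .$$
Thus
$$\operatorname{Cov}(M_z^\circ,1_{A_j}\mid\mathcal G)\ge c_K\sqrt m.\tag{22}$$

**Step 5: Adding the contributions.** Let $\nu_j$ be the Lebesgue measure of the good levels with $\tau_z\in B_j$. Since $w\ge1$, (17) and (22) give $\operatorname{Cov}(\Phi^\circ,1_{A_j}\mid\mathcal G)\ge c\sqrt m\,\nu_j$. The indicators are conditionally independent, with variance at most one. Bessel's inequality therefore yields
$$\operatorname{Var}(\Phi^\circ\mid\mathcal G)\ge cm\sum_j\nu_j^2 .$$

By (19), $\nu_j=0$ outside $E_j$. By Step 4, $\mathbb E\sum_j\nu_j\ge|\mathcal Z_0|/2$. The Cauchy–Schwarz inequality and (21) give
$$\mathbb E\sum_j\nu_j^2\ge\frac{(|\mathcal Z_0|/2)^2}{\sum_j\mathbb P(E_j)}\ge cn^{-1/3}.$$
Hence
$$\|\Phi^\circ-\Phi(\theta_0)\|_2^2\ge\mathbb E\operatorname{Var}(\Phi^\circ\mid\mathcal G)\ge cn^{2/3}\rho .$$
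The first bound in (15) completes the proof. ∎

## Appendix E. Proof of the Exact Rate

**Proof of Theorem 1.** Let $r_n=n^{-4/9}$, so that $nr_n^2=n^{1/3}r_n^{1/2}=n^{1/9}$. By (1) and Proposition 1,
$$\Phi(\hat\theta)\ge\sup_{\theta\in\Theta}\Phi(\theta)-o_p(n^{1/9}).\tag{23}$$
Let $\Theta_n$ be a maximal $1/n$-separated subset of the sphere containing $\theta_0$. Proposition 2 holds w.o.p. simultaneously on $\Theta_n$. For $1/n\le\rho\le2$, define
$$Z(\rho):=\max\{|G(\theta)-G(\theta_0)|:\theta\in\Theta_n,\ |\theta-\theta_0|\le\rho\}.$$

Chain through nets of this finite set at scales $2^{-j}\rho$. Scale $j$ has at most $C2^{j(d-1)}$ links, and only scales with $2^j\le Cn$ are needed. Applying (4) with $p=30d$ gives
$$\begin{aligned}\mathbb EZ(\rho)&\le C\sum_{j:\,2^j\le Cn}2^{j(d-1)/p}\big\{2^{-j/3}(n^{1/3}\rho^{1/2}+\sqrt n\rho)+\log n\big\}\\&\le C\big(n^{1/3}\rho^{1/2}+\sqrt n\rho+n^{1/20}\big).\end{aligned}\tag{24}$$

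*Upper bound.* Let $\theta'\in\Theta_n$ be nearest to $\hat\theta$. By (23) and Propositions 1 and 2, with probability tending to one,
$$G(\theta')-G(\theta_0)\ge cn|\theta'-\theta_0|^2-n^{1/9}.$$
Suppose this holds and $2^{j-1}r_n<|\theta'-\theta_0|\le2^jr_n$, with $j$ larger than a constant. Then $Z(2^jr_n\wedge2)\ge c4^jn^{1/9}$. By (24) and Markov's inequality, this has probability at most $C2^{-j}$. Summing over $j\ge j_0$ and letting $j_0\to\infty$ proves $|\hat\theta-\theta_0|=O_p(r_n)$.

*Lower bound.* Fix $a\in(0,1)$, and choose a deterministic $\theta\in\Theta$ at distance $ar_n$ from $\theta_0$. Put
$$\Delta:=G(\theta)-G(\theta_0),\qquad v_n:=\sqrt a\,n^{1/9}.$$
Equality in law gives $\mathbb E\Delta=0$. Theorems 2 and 3 and Proposition 2 give, for large $n$,
$$\|\Delta\|_4\le Cv_n,\qquad\|\Delta\|_2\ge\{c-Ca^{3/2}-o(1)\}v_n,$$
with constants independent of $a$. For all sufficiently small $a$, Hölder's inequality then yields
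$$\mathbb E\Delta_+=\tfrac12\mathbb E|\Delta|\ge\frac{\|\Delta\|_2^3}{2\|\Delta\|_4^2}\ge cv_n .$$
By the Paley–Zygmund inequality, $\mathbb P(\Delta\ge c_1v_n)\ge c_1$, where $c_1>0$ does not depend on $a$. Fix $a$ small enough that the term $Cn\rho^2=Ca^{3/2}v_n$ in Proposition 2 is at most $c_1v_n/4$. Then
$$\mathbb P\{\Phi(\theta)-\Phi(\theta_0)\ge c_1v_n/2\}\ge c_1-o(1).\tag{25}$$

For any fixed $a'>0$, Propositions 1 and 2 give, w.o.p.,
$$\sup_{|\theta'-\theta_0|\le a'r_n}\{\Phi(\theta')-\Phi(\theta_0)\}\le Z(2a'r_n)+C\log^2n .$$
By (24), the right side exceeds $c_1v_n/4$ with probability at most $C\sqrt{a'/a}+o(1)$. Choose $a'$ so that $C\sqrt{a'/a}\le c_1/2$.

Combining this with (25), with probability at least $c_1/2-o(1)$, the value $\Phi(\theta)$ exceeds every value of $\Phi$ within distance $a'r_n$ of $\theta_0$ by at least $c_1v_n/4$. By (23),
$$\liminf_{n\to\infty}\mathbb P(|\hat\theta-\theta_0|>a'r_n)\ge c_1/2 .\qquad∎$$

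**Proof of Corollary 1.** It suffices to show that $\mathcal R(\theta)\asymp|\theta-\theta_0|^2$. For the upper bound, take $g(\theta^\top X)=\psi_0(S^\theta)$ and use (3). For the lower bound, every nondecreasing $g$ satisfies
$$\{\psi_0(T)-g(\theta^\top X)\}^2=2\int|\psi_0(T)-z|\,\big|1\{\psi_0(T)>z\}-1\{g(\theta^\top X)>z\}\big|\,dz .$$
Take expectations, restrict the integral to $\mathcal Z_0$, and apply (8) with $s=t_z$. ∎
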